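# Forward-Backward Splitting with Prescribed Inertia in Banach Spaces: the Sharp Decay Exponent for Smoothness of Order q < 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inertial viscosity forward-backward algorithm of Zhao and Chang for a zero of the sum of an inverse strongly accretive operator and an m-accretive operator. Their summability condition on the iterates is replaced by a bound on the inertial factors $\theta_n$ that can be checked in advance, and uniform convexity is dropped. Suppose that a zero exists, the space is $q$-uniformly smooth, the viscosity weights are of order $n^{-b}$ with $0<b\le1$, the step sizes stay in a compact subset of the usual open interval, and the weights of the splitting step stay away from zero. Then the iterates converge strongly if $q<2$ and $\theta_n=o(n^{-b(2-q)/(2q)})$, or if $q=2$ and $\theta_n=o((\log n)^{-1/2})$. For $1<q<2$ the exponent cannot be lowered, even in the class of uniformly convex spaces. In one such space the unrelaxed method has an unbounded orbit for every sufficiently small positive constant inertia.

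**Mathematics Subject Classification:** 47H06, 47J25, 46B20

**Keywords:** Inertial method; accretive operator; forward-backward algorithm; uniformly smooth Banach space

## 1. Introduction

Let $X$ be a real Banach space, $A:X\to X$ and $B:X\to2^X$. This paper concerns the inclusion

$$0\in Ax^*+Bx^*. \tag{1.1}$$

Two instances are the following.

**Example 1** The equilibria of the evolution inclusion $0\in u'+Au+Bu$ are the solutions of (1.1).

**Example 2** Let $X$ be smooth, with normalized duality mapping $j$, and let $C$ be a sunny nonexpansive retract of $X$. The variational inequality

$$x^*\in C,\qquad \langle Ax^*,j(v-x^*)\rangle\ge0\quad\forall v\in C \tag{1.2}$$

has the form (1.1); see Section 4.

The forward-backward method iterates the mapping $T_r=(I+rB)^{-1}(I-rA)$. López, Martín-Márquez, Wang and Xu [14] developed it in uniformly convex and $q$-uniformly smooth spaces. Inertial terms were added to the proximal point algorithm by Alvarez and Attouch [1]. In Hilbert spaces, conditions on the parameters alone, which allow constant inertia, give weak convergence [1, 3, 15]. Those proofs rest on identities for the inner product.

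In Banach spaces, Zhao and Chang [21] considered the algorithm

$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=\alpha_nf(y_n)+\beta_ny_n+\delta_nT_{r_n}y_n,\quad n\ge1.\end{cases} \tag{1.3}$$

Their Theorem 3.1 asserts strong convergence when $X$ is uniformly convex and $q$-uniformly smooth, $f$ is a contraction with constant less than $1/q$, the parameters satisfy standard conditions, and

$$\sum_{n=1}^\infty\theta_n\|x_n-x_{n-1}\|<\infty. \tag{1.4}$$

Related methods in the same class of spaces appear in [6, 11]. The results for accretive operators known to us control the inertia by (1.4), or by the variant $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$; see for instance [6] and, in Hilbert spaces, [18]. Both conditions involve the unknown iterates. For a sequence that is only known to be bounded, they are guaranteed when $\{\theta_n\}$ is summable or is $o(\alpha_n)$.

We ask how much inertia can be prescribed in advance. Theorem 3.1 gives a sufficient condition in every uniformly smooth space and for every contraction $f$. It assumes that the step sizes stay strictly inside their usual range. With this proviso, which cannot be omitted (Remark 2), it contains the theorem of [21].

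For $\alpha_n$ of order $1/n$ in a $q$-uniformly smooth space, the condition holds if

$$\theta_n=o\big(n^{-(1/q-1/2)}\big)\quad(q<2),\qquad\theta_n=o\big((\log n)^{-1/2}\big)\quad(q=2).$$

Theorem 3.3 shows that for $1<q<2$ the exponent is optimal over the spaces and parameters allowed in [21]. We do not decide whether the logarithm is needed for $q=2$.

The convergence proof compares all pairs of iterates. Two-index inequalities of this kind come from semigroup theory; see Kobayashi [13] and, for forward-backward steps, Contreras and Peypouquet [9]. Their use for asymptotic regularity follows [4, 8, 5], and the use of a concave barrier is modelled on Ishii and Lions [12]. The weights $\pi_n$ below are of the type used by Attouch and Cabot [3]. For a single averaged mapping without inertia, Suzuki [17] had already dispensed with uniform convexity. The new ingredients here are a residual estimate that absorbs the errors created by the inertia itself, and the construction in Theorem 3.3.

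## 2. Preliminaries

Throughout, $X\neq\{0\}$ is uniformly smooth. This means that

$$\rho_X(t)=\sup\{\tfrac12(\|x+ty\|+\|x-ty\|)-1:\|x\|=\|y\|=1\}$$

is $o(t)$ as $t\to0$. The space is $q$-uniformly smooth if $\rho_X(t)=O(t^q)$. The normalized duality mapping $j$ is single-valued and uniformly continuous on bounded sets. An operator $B$ is accretive if $\langle u-v,j(x-y)\rangle\ge0$ for all $u\in Bx$, $v\in By$. It is m-accretive if, in addition, $I+rB$ is onto for some, equivalently all, $r>0$. See [7] for these facts.

Write $x^\circ=j(x)/\|x\|$ for $x\ne0$, and $0^\circ=0$. We fix a concave nondecreasing function $\omega:[0,\infty)\to[0,2]$ with $\omega(0+)=0$ such that

$$\|x+e\|\le\langle x+e,x^\circ\rangle+\|e\|\,\omega(\|e\|/\|x\|)\qquad\forall x,e\in X. \tag{2.1}$$

When a denominator vanishes, the value of $\omega$ is taken to be $2$. The least concave nondecreasing majorant of $2\rho_X(t)/t$ is such a function, because $\|x-e\|\ge\langle x-e,x^\circ\rangle$. In a $q$-uniformly smooth space we may take $\omega(t)=\min\{2,Ct^{q-1}\}$.

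By concavity, $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. Taking $e=-2x$ in (2.1) shows that $\omega(2)\ge1$.

Our assumption on $A$ is that

$$I-\bar rA\ \text{ is nonexpansive for some }\bar r>0. \tag{2.2}$$

If $X$ is $q$-uniformly smooth with coefficient $k_q$ and $A$ is $\alpha$-inverse strongly accretive of order $q$, then (2.2) holds with $\bar r=(\alpha q/k_q)^{1/(q-1)}$; see [14].

**Proposition 1** ([16]) Let $T:X\to X$ be nonexpansive with a fixed point, and let $u\in X$. The solution of $z_t=tu+(1-t)Tz_t$ converges strongly to $Qu$ as $t\to0$, where $Q$ is the sunny nonexpansive retraction of $X$ onto $Fix(T)$.

**Proposition 2** ([19, 10]) Let $1<q\le2$. A norm is $q$-uniformly smooth if and only if $\|x+y\|^q+\|x-y\|^q\le2\|x\|^q+C\|y\|^q$ for some $C$ and all $x,y$. It is uniformly convex if and only if its $q$-th power is uniformly convex on bounded sets. An $\ell_q$-sum of copies of a uniformly convex space is uniformly convex.

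**Lemma 2.1** ([20]) Let $a_n\ge0$ and $a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb_n+c_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$, $\limsup b_n\le0$ and $\sum|c_n|<\infty$. Then $a_n\to0$.

The next two lemmas are standard.

**Lemma 2.2** In the setting of Proposition 1, let $\{x_n\}$ be bounded with $x_n-Tx_n\to0$. Then $\limsup\langle u-Qu,j(x_n-Qu)\rangle\le0$.

**Proof** Pair the identity $z_t-x_n=t(u-x_n)+(1-t)(Tz_t-x_n)$ with $j(z_t-x_n)$. This gives

$$t\langle u-z_t,j(x_n-z_t)\rangle\le\|x_n-Tx_n\|\,\|x_n-z_t\|.$$

Divide by $t$, let $n\to\infty$, and then let $t\to0$. ∎

**Lemma 2.3** Let $B$ be m-accretive and assume (2.2). For $r,r'\in(0,\bar r]$, the mapping $T_r$ is nonexpansive, $Fix(T_r)=(A+B)^{-1}(0)$, and

$$\|T_rx-T_{r'}x\|\le|1-r/r'|\,\|x-T_{r'}x\|.$$

**Proof** The mapping $I-rA$ is a convex combination of $I$ and $I-\bar rA$, and resolvents are nonexpansive. The description of $Fix(T_r)$ is immediate. The inequality holds because $w=T_{r'}x$ satisfies $w=(I+rB)^{-1}\big(w+\frac r{r'}(x-w)-rAx\big)$. ∎

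**Lemma 2.4** Under the assumptions of Lemma 2.3, let $\zeta>0$ and $\eta\ge0$. For $i=1,2$, suppose that $\pi_i\ge1$, $t_i:=(1+\zeta)\pi_ir_i/\bar r\in(0,1)$, and

$$w_i=T_{r_i}y_i,\qquad v_i-u_i=\pi_i(w_i-y_i),\qquad\|u_i-y_i\|\le\eta,\qquad\|v_i-w_i\|\le\eta.$$

Put $c_i=1/t_i-1$ and $\mu=\min\{\|u_1-u_2\|,\|w_1-w_2\|\}$. Then

$$\|v_1-v_2\|\le\frac{\|u_1-u_2\|+c_1\|u_1-v_2\|+c_2\|v_1-u_2\|}{1+c_1+c_2}+C_\zeta\,\eta\,\omega(\eta/\mu), \tag{2.3}$$

where $C_\zeta$ depends only on $\zeta$.

**Proof** Let $\varphi=(w_1-w_2)^\circ$ and $D(x)=\|x\|-\langle x,\varphi\rangle\ge0$. By (2.2),

$$-\bar r\langle Ay_1-Ay_2,\varphi\rangle\le D(y_1-y_2).$$

Since $(y_i-w_i)/r_i-Ay_i\in Bw_i$, accretivity gives

$$t_1^{-1}\langle v_1-u_1,\varphi\rangle-t_2^{-1}\langle v_2-u_2,\varphi\rangle\le(1+\zeta)^{-1}D(y_1-y_2).$$

Write $x=u_1-u_2$ and $y_1-y_2=x+e$, so that $\|e\|\le2\eta$. Using $D\ge0$ and then (2.1), we get

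$$\begin{aligned}D(x+e)&\le D(x+e)+\zeta D(x-e/\zeta)\\&=(1+\zeta)D(x)+\big[\|x+e\|+\zeta\|x-e/\zeta\|-(1+\zeta)\|x\|\big]\\&\le(1+\zeta)D(x)+C_\zeta\eta\,\omega(\eta/\mu).\end{aligned}$$

Combining the last two inequalities and rearranging, we obtain

$$(1+c_1+c_2)\langle v_1-v_2,\varphi\rangle\le\|u_1-u_2\|+c_1\langle u_1-v_2,\varphi\rangle+c_2\langle v_1-u_2,\varphi\rangle+C_\zeta\eta\,\omega(\eta/\mu).$$

Finally, (2.1) at the point $w_1-w_2$ gives $\|v_1-v_2\|\le\langle v_1-v_2,\varphi\rangle+4\eta\,\omega(\eta/\mu)$. ∎

## 3. Main Results

We call a nonnegative sequence *negligible* if it is bounded above by the sum of an $o(\alpha_n)$ sequence and a summable sequence.

**Theorem 3.1** Let $X$ be a uniformly smooth Banach space. Let $A:X\to X$ satisfy (2.2), let $B$ be m-accretive, and suppose that $\Gamma=(A+B)^{-1}(0)\ne\emptyset$. Let $f:X\to X$ be a contraction with constant $\xi\in[0,1)$. Let $\{x_n\}$ be generated by (1.3), where $\theta_n\ge0$, $r_n>0$, $\alpha_n,\beta_n,\delta_n\in[0,1]$ and $\alpha_n+\beta_n+\delta_n=1$. Assume that:

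(i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(ii) $0<\liminf r_n\le\limsup r_n<\bar r$;

(iii) $\liminf\delta_n>0$;

(iv) there are a nonincreasing sequence $\vartheta_n\to0$ and a positive sequence $\gamma_n\to0$ with $0\le\gamma_{n+1}^{-1}-\gamma_n^{-1}\le1$ such that, for $\varepsilon_n=(\theta_n-\vartheta_n)_+\|x_n-x_{n-1}\|$,

- (a) $\alpha_n+\varepsilon_n=O(\gamma_n)$;
- (b) $\vartheta_n\sum_{1\le k\le\gamma_n^{-1/2}}\omega(\vartheta_n/k)\to0$;
- (c) $\varepsilon_n$ and $\vartheta_n\sqrt{\gamma_n}\,\omega(\vartheta_n\sqrt{\gamma_n})$ are negligible.

Then $\{x_n\}$ converges strongly to the unique point $z=Qf(z)$, where $Q$ is the sunny nonexpansive retraction of $X$ onto $\Gamma$. Moreover,

$$\|x_{n+1}-x_n\|+\|x_n-T_{\bar r}x_n\|=O(\sqrt{\gamma_n}). \tag{3.1}$$

If $\theta_n\le\vartheta_n$, then $\varepsilon_n=0$, and (iv) does not involve the iterates.

**Proof** The contraction $Qf$ has a unique fixed point $z$, and $z\in\Gamma$.

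*Step 1: a change of variables.* For large $n$, the mapping $\alpha_nf+\beta_nI+\delta_nT_{r_n}$ is nonexpansive. We may therefore replace $\theta_n$ by $\min\{\theta_n,\vartheta_n\}$ in the definition of $y_n$, keeping the same $\{x_n\}$, at the cost of an error $e_n$ with $\|e_n\|\le\varepsilon_n$. From now on $\theta_n\le\vartheta_n$ and

$$x_{n+1}=y_n+\delta_n(w_n-y_n)+p_n,\qquad w_n=T_{r_n}y_n,\qquad p_n=\alpha_n(f(y_n)-y_n)+e_n.$$

Let $\pi_n=1+\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\cdots$, so that $\pi_n=1+\theta_{n+1}\pi_{n+1}$. Choose $\zeta>0$, $c\in(0,1)$ and $n_0$ such that, for $n\ge n_0$,

$$\vartheta_n\le\tfrac14,\qquad\delta_n\ge c,\qquad t_n:=(1+\zeta)\pi_nr_n/\bar r\in[c,1-c].$$

Then $1\le\pi_n\le1+2\vartheta_n$. Define

$$u_n=x_n+\pi_n\theta_n(x_n-x_{n-1}),\qquad v_n=u_n+\pi_n(w_n-y_n).$$

We have $u_{n+1}=x_n+\pi_n(x_{n+1}-x_n)=u_n+\pi_n(x_{n+1}-y_n)$, that is,

$$u_{n+1}=(1-\delta_n)u_n+\delta_nv_n+\pi_np_n. \tag{3.2}$$

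Put $h_n=\max\{4\|v_n-u_n\|,\|x_n-x_{n-1}\|\}$. The definitions give

$$\|u_n-y_n\|\le\vartheta_nh_n,\qquad\|v_n-w_n\|\le\vartheta_nh_n,\qquad\|u_n-x_n\|\le2\vartheta_nh_n. \tag{3.3}$$

Let $R_n$ be the maximum of $1$, $\|x_{n_0-1}-z\|$ and the numbers $\|u_k-z\|$, $n_0\le k\le n$. Since $x_k$ is a convex combination of $u_k$ and $x_{k-1}$, we have $\|x_k-z\|\le R_k$. Hence $y_k,w_k,v_k$ lie within distance $CR_k$ of $z$, and $\|p_k\|\le C\gamma_kR_k$ by (a). Here and below, $C$ denotes constants independent of the indices.

*Step 2: there is a constant $K$ such that*

$$h_n\le KR_n\sqrt{\gamma_n}\qquad\forall n\ge n_0. \tag{3.4}$$

We shall find $K_0\geq1$ and $n_1$ such that, for $K\ge K_0$ and $n\ge n_1$, the bound (3.4) for all earlier indices implies it for $n$. Enlarging $K$ to cover the indices below $n_1$ then completes the induction. In this step, the constants $C$ and the meaning of "large $n$" do not depend on $K$.

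Put

$$L=\gamma_n^{-1/2},\qquad H=KR_n/L,\qquad m=n-\lfloor L^2/2\rfloor.$$

The assumption on $\{\gamma_n\}$ shows that $m\to\infty$ as $n\to\infty$, and that $\gamma_k\le2\gamma_n$ for $m\le k\le n$. Thus $h_k\le2H$ for $m\le k<n$. For large $n$,

$$\|x_n-x_{n-1}\|\le(\vartheta_{n-1}+\tfrac14)h_{n-1}+\|p_{n-1}\|\le H.$$

By Lemma 2.3,

$$\|y_n-w_n\|\le C\big(\|y_{n-1}-w_{n-1}\|+2\|y_n-y_{n-1}\|\big)\le CH.$$

Hence $h_k\le CH$ for $m\le k\le n$. It remains to prove that $\|v_n-u_n\|\le H/4$.

Regard $u_m<v_m<u_{m+1}<\dots<u_n<v_n$ as an ordered list of labelled points. Assign times to them by

$$\tau(u_m)=0,\qquad\tau(v_k)=\tau(u_k)+t_k,\qquad\tau(u_{k+1})=\tau(u_k)+\delta_kt_k.$$

For $P\ge P'$, the *lag* $\ell=\tau(P)-\tau(P')$ exceeds $-1$.

Choose $d=C_1R_n/L^2$, with $C_1$ so large that $\|\pi_kp_k\|\le d$ for $m\le k\le n$ and that $d(n-m)$ exceeds the diameter of the list. Put $d'=2d/c$ and $\epsilon=c/64$. For large $n$ we have $d'\le H/16$.

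With a constant $C_2$ to be fixed in Case 3 below, define the nonincreasing function

$$\chi(t)=C_2\Big[d'+\vartheta_mH\Big(\omega\Big(\frac{\vartheta_m}{t+2}\Big)+\frac1{(t+2)^2}\Big)\Big],\qquad-1\le t\le L+1.$$

Since $L\le\sqrt2\,\gamma_m^{-1/2}$, condition (b) gives

$$\int_{-1}^{L+1}\chi\le C_2H\big(C/K+o(1)\big)\le\epsilon H$$

for large $K$ and $n$. Let $\psi(-1)=0$, $\psi'(-1)=2\epsilon H$ and $\psi''=-\chi$ on $[-1,L+1]$, and continue $\psi$ by its tangent line. Then $\psi$ is concave and $\epsilon H\le\psi'\le2\epsilon H$.

For $P\ge P'$ with indices $i,k$ and lag $\ell$, set

$$\Psi(P,P')=\tfrac18H+\psi(\ell)+d(2n-i-k)+d'U(P,P'),$$

where $U(P,P')\in\{0,1,2\}$ counts the entries of type $u$. We claim that

$$\|P-P'\|\le\Psi(P,P'). \tag{3.5}$$

This is clear if $P=P'$ or $k=m$. If $\ell\ge L$, it holds for large $K$ because $\psi(\ell)\ge\epsilon KR_n$. For the other pairs we use induction on the sum of the positions of $P$ and $P'$ in the list.

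*Case 1: $(P,P')=(u_{k+1},v_k)$.* By (3.2) and the induction hypothesis,

$$\|u_{k+1}-v_k\|\le(1-c)\Psi(v_k,u_k)+d.$$

The right side is at most $\Psi(u_{k+1},v_k)$, because $\psi(t_k)\le4\epsilon H$ and $4\epsilon H+2d\le cH/8$.

*Case 2: any other pair with an entry of type $u$.* Expand that entry by (3.2), choosing $P$ if both entries have this type. We obtain two earlier ordered pairs and an error of at most $d$. With the weights in (3.2), the mean lag of the two pairs is $\ell$, so the mean of $\psi$ is at most $\psi(\ell)$. The index term of $\Psi$ increases by $d$. The mean of the last term decreases by at least $cd'=2d$. Hence (3.5) holds.

*Case 3: $(P,P')=(v_i,v_k)$ with $i>k$.* Suppose that (3.5) fails. Then $\|v_i-v_k\|\ge\epsilon H(\ell+2)$. Apply Lemma 2.4, in which $\eta\le C\vartheta_mH$ and $\mu\ge\epsilon H(\ell+2)-CH$. For $\ell$ beyond a fixed bound, $\mu\ge\epsilon H(\ell+2)/2$. For smaller $\ell$ we use $\omega\le2$. In both cases the error term $E$ of (2.3) satisfies

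$$E\le C\vartheta_mH\Big(\omega\Big(\frac{\vartheta_m}{\ell+3}\Big)+\frac1{(\ell+3)^2}\Big),$$

with $C$ independent of $C_2$.

The three pairs on the right of (2.3) are earlier ordered pairs. Their lags differ from $\ell$ by $t_k-t_i$, $-t_i$ and $t_k$. With the weights in (2.3), these differences have mean zero, since

$$(t_k-t_i)-(1-t_i)+(1-t_k)=0.$$

Their mean square is at least $c^4/2$. Taylor's formula and the induction hypothesis give

$$\|v_i-v_k\|\le\Psi(v_i,v_k)-\tfrac14c^4\chi(\ell+1)+2d'+E.$$

For a sufficiently large fixed $C_2$, the right side is at most $\Psi(v_i,v_k)$. This is a contradiction.

Thus (3.5) holds. In particular $\|v_n-u_n\|\le H/8+4\epsilon H+d'\le H/4$, which proves (3.4).

*Step 3: boundedness.* Apply Lemma 2.4 with $\eta=\vartheta_nh_n$ to the points of index $n$ and to $y_2=w_2=u_2=v_2=z$, using the same $r$ and $\pi$ for both. With $\varrho=\|v_n-z\|$, it yields

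$$\varrho\le\|u_n-z\|+C\eta\,\omega(\eta/\mu).$$

Since $\|w_n-z\|\le\|y_n-z\|$, we have $\mu\ge\varrho-2\eta$. If $\varrho\ge4\eta$, then $\mu\ge\varrho/2$. Otherwise $\omega(\eta/\varrho)\ge\omega(1/4)\ge1/8$. In both cases $\omega(\eta/\mu)\le C\omega(\eta/\varrho)$. The function $\varrho\mapsto\varrho\,\omega(\eta/\varrho)$ is nondecreasing and $\varrho\le CR_n$, so (3.4) gives

$$\|v_n-z\|^2\le\|u_n-z\|^2+CR_n^2\,\vartheta_n\sqrt{\gamma_n}\,\omega(\vartheta_n\sqrt{\gamma_n}). \tag{3.6}$$

By convexity, the same bound holds for $\bar u_n=(1-\delta_n)u_n+\delta_nv_n$ in place of $v_n$. Put $\tilde\alpha_n=\pi_n\alpha_n$. Since $\|\bar u_n-y_n\|\le h_n$, equation (3.2) becomes

$$u_{n+1}=(1-\tilde\alpha_n)\bar u_n+\tilde\alpha_nf(\bar u_n)+\tilde e_n,\qquad\|\tilde e_n\|\le CR_n(\alpha_n\sqrt{\gamma_n}+\varepsilon_n). \tag{3.7}$$

Let $\lambda_n=(1-\xi)\tilde\alpha_n$. By (3.6), (3.7), (c) and convexity of the square, for large $n$,

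$$\|u_{n+1}-z\|^2\le(1-\lambda_n)\|u_n-z\|^2+C\lambda_n+\nu_nR_n^2,$$

where $\{\nu_n\}$ is negligible. Eventually $\nu_n\le\lambda_n/2+\nu_n'$ with $\nu_n'\ge0$ summable. Hence $R_{n+1}^2\le(1+\nu_n')\max\{R_n^2,2C\}$, and $\{R_n\}$ is bounded.

*Step 4: convergence.* Now $h_n=O(\sqrt{\gamma_n})$. Together with (3.3) and Lemma 2.3, this gives (3.1), $u_n-x_n\to0$ and $u_n-T_{\bar r}u_n\to0$. By Lemma 2.2,

$$\limsup\langle f(z)-z,j(u_n-z)\rangle\le0.$$

From (3.6), (3.7) and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle$, we get

$$\|u_{n+1}-z\|^2\le(1-\lambda_n)\|u_n-z\|^2+2\tilde\alpha_n\langle f(z)-z,j(u_{n+1}-z)\rangle+\nu_n'',$$

with $\{\nu_n''\}$ negligible. Lemma 2.1 gives $u_n\to z$, and so $x_n\to z$. ∎

**Remark 1** Condition (iv) holds under (1.4), and also when $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$. Take $\vartheta_n=0$ and $m_n=\sup_{k\ge n}(\alpha_k+\varepsilon_k)$, and define $\gamma_1=m_1$, $\gamma_{n+1}^{-1}=\min\{\gamma_n^{-1}+1,m_{n+1}^{-1}\}$.

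**Remark 2** Theorem 3.1 of [21] also permits $r_n=\bar r$, but it fails there. Take $X=\mathbb R$, $A=I$, $B=0$, $r_n=2$, $f\equiv1$ and $\theta_n=\beta_n=0$. Let $\alpha_n=1/n$ for even $n$ and $\alpha_n=0$ for odd $n$. For odd $n$ we have $x_{n+2}=\alpha_{n+1}+(1-\alpha_{n+1})x_n$. The odd iterates therefore tend to $1$, whereas $\Gamma=\{0\}$.

For power-law weights, Theorem 3.1 takes an explicit form.

**Theorem 3.2** Let $X,A,B,f$ and $\{x_n\}$ be as in Theorem 3.1, and assume (ii) and (iii). Suppose that $n^b\alpha_n$ lies between two positive constants, where $0<b\le1$. Assume one of the following:

(1) $\theta_n=O(n^{-b/2})$;

(2) $X$ is $q$-uniformly smooth with $1<q<2$, and $\theta_n=o\big(n^{-b(2-q)/(2q)}\big)$;

(3) $X$ is $2$-uniformly smooth, and $\theta_n=o\big((\log n)^{-1/2}\big)$.

Then $\{x_n\}$ converges strongly to $z=Qf(z)$, and $\|x_n-T_{\bar r}x_n\|=O(n^{-b/2})$.

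**Proof** Take $\gamma_n=n^{-b}$ and $\vartheta_n=\sup_{k\ge n}\theta_k$. Then $\varepsilon_n=0$, and (i) and (a) hold. In the three cases, the expression in (b) is respectively

$$O(\omega(\vartheta_n)),\qquad O(\vartheta_n^qn^{b(2-q)/2}),\qquad O(\vartheta_n^2\log n),$$

so it tends to zero. Each term of the sum in (b) is at least $\omega(\vartheta_n\sqrt{\gamma_n})$. Therefore $\vartheta_n\sqrt{\gamma_n}\,\omega(\vartheta_n\sqrt{\gamma_n})=o(\gamma_n)=o(\alpha_n)$, which gives (c). ∎

The exponent in (2) cannot be lowered.

**Theorem 3.3** Let $1<q<2$, $0<b\le1$ and $0\le a<b(2-q)/(2q)$. There exist a uniformly convex and $q$-uniformly smooth Banach space $X$, an m-accretive operator $B$ on $X$ with $0\in B0$, and a point $x_0=x_1\in X$ with the following property. Let

$$A=0,\qquad f=0,\qquad r_n=1,\qquad\beta_n=0,\qquad\alpha_n=c_1n^{-b},\qquad c_2n^{-a}\le\theta_n\le\tfrac1{100},$$

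where $c_1,c_2\in(0,\frac1{100}]$. Then the sequence generated by (1.3), with $\delta_n=1-\alpha_n$, is unbounded.

**Proof** Fix $p>2$ so large that

$$\epsilon:=\frac{2-q}q-\frac{2a}b-\frac4p>0.$$

The operator will rotate a plane slowly and drive auxiliary coordinates by short jumps. Inertia makes these coordinates overshoot, and the overshoot pushes the rotating component outwards. The notation of this proof is independent of that of Theorem 3.1.

*Step 1: the space.* Let $Y=\mathbb C\times\ell_p(\mathbb Z)$, regarded as a real space. For $x=(s,w)$, write $s=\sigma+i\tau$, $P=\|w_+\|_p$ and $N=\|w_-\|_p$. Let $t(\sigma,N)$ be the unique real solution of

$$2t-(|t|^q+N^q)^{1/q}=\sigma.$$

The left side increases in $t$ with slope at least $1$, and it is jointly concave in $(t,N)$. Hence $\nu=t_+$ is convex, Lipschitz, positively homogeneous and nondecreasing in $N$. It satisfies

$$\max\{\sigma_+,\tfrac12(\sigma+N)_+\}\le\nu(\sigma,N)\le(\sigma+N)_+.$$

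Put $\nu_1=\nu(\sigma,N)$ and $\nu_2=\nu(-\sigma,P)$. The formulas

$$|x|_0=(|s|^p+\|w\|_p^p)^{1/p},\qquad|x|_1=(\tau^2+\nu_1^2+\nu_2^2)^{1/2},\qquad\|x\|=(|x|_0^q+|x|_1^q)^{1/q}$$

define equivalent norms. The norm $|\cdot|_0$ is uniformly convex and $2$-uniformly smooth. By Proposition 2, $\|\cdot\|$ is uniformly convex.

We next check the smoothness of $|\cdot|_1$. Suppose that $\nu_1>0$, and put

$$H_1=(\nu_1^q+N^q)^{1/q},\qquad\mu_1=\nu_1/H_1,\qquad\lambda_1=N/H_1.$$

For an increment $y=(y_\sigma+iy_\tau,y_w)$, define the linear functional

$$t'(y)=\frac{y_\sigma-\lambda_1^{q-1}\langle y_w,(w_-)^\circ\rangle}{2-\mu_1^{q-1}}, \tag{3.8}$$

where the norming functional is taken in $\ell_p$. We have $\|(w+y_w)_-\|_p\le\|w_--y_w\|_p$. Apply (2.1) in the $q$-uniformly smooth space $\mathbb R\oplus_q\ell_p$, at the point $(\nu_1,w_-)$ with increment $(t'(y),-y_w)$. The defining equation of $t$ then shows that its value at $x+y$ is at most

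$$\nu_1+t'(y)+C|y|_0^q\,\nu_1^{1-q}.$$

Hence the convex function $\nu_1$ has derivative $t'$ at $x$, and for $|y|_0\le\nu_1(x)$,

$$\nu_1(x+y)^2+\nu_1(x-y)^2-2\nu_1(x)^2\le C\big(|y|_0^2+|y|_0^q|x|_0^{2-q}\big).$$

For $|y|_0>\nu_1(x)$, including the case $\nu_1(x)=0$, the same inequality follows from the Lipschitz property. The function $\nu_2$ is treated symmetrically. Thus $|\cdot|_1$ is $q$-uniformly smooth, and so is $\|\cdot\|$.

Let $X$ be the $\ell_q$-sum of copies of $(Y,\|\cdot\|)$ indexed by $h\in\{2^{-k}:k\ge1\}$. By Proposition 2, it is uniformly convex and $q$-uniformly smooth.

*Step 2: the operator.* For each $h$, put $\kappa=h^{2-2/q}$ and $M=\frac12h^{4/p}$. Let $\phi(t)=t$ for $t\ge0$ and $\phi(t)=h^{-2}t$ for $t<0$. With $z_l=-e^{-lh/20}$, $l\in\mathbb Z$, define

$$G_l(\sigma)=M\big(\min\{\max\{\sigma,z_l\},z_{l+1}\}-z_{l+1}\big).$$

Each $G_l$ is nondecreasing and vanishes for $\sigma\ge z_{l+1}$. The vector $G=(G_l)$ satisfies $\|G(\sigma)-G(\sigma')\|_1\le M|\sigma-\sigma'|$ and $\|G(\sigma)\|_\infty\le Mh|\sigma|$. Consequently,

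$$\|G(\sigma)\|_p\le h^{1+3/p}|\sigma|. \tag{3.9}$$

Define a Lipschitz mapping on $Y$ by

$$B_h^0(s,w)=\Big(-ihs+\kappa\|w_+\|_p,\ \big(\phi(w_l-G_l(\sigma))\big)_l\Big).$$

We claim that $B_h=B_h^0+C_0h^2I$ is accretive for some $C_0$ depending only on $p$ and $q$.

Let $x=(s,w)\neq0$ be the difference of two points, and let $y$ be the difference of their images under $B_h^0$. Then

$$y_\sigma=h\tau+\kappa g,\qquad y_\tau=-h\sigma,\qquad(y_w)_l=m_l(w_l-D_l).$$

Here $-N\le g\le P$ and $1\le m_l\le h^{-2}$. Each $D_l$ is zero or has the sign of $\sigma$, and $\|D\|_p\le M|\sigma|$. Separating the coordinates with $w_l\ge2(D_l)_+$ from the others, and arguing symmetrically for $w_-$, we find

$$\sum_l(w_l)_+^{p-1}(y_w)_l\ge\tfrac12P^p-h^2\sigma_+^p,\qquad-\sum_l(w_l)_-^{p-1}(y_w)_l\ge\tfrac12N^p-h^2\sigma_-^p. \tag{3.10}$$

If $\nu_1>0$, put

$$F_1=\frac{\nu_1}{2-\mu_1^{q-1}}\in[\nu_1/2,\nu_1],\qquad S_1=F_1\lambda_1^{q-1}N=F_1H_1\lambda_1^q.$$

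If $\nu_1=0$, put $F_1=S_1=0$. Define $F_2,S_2$ in the same way from $(-\sigma,P)$.

When $\nu_1>0$, we have $\sigma=\nu_1(2-1/\mu_1)$ and $\mu_1^q+\lambda_1^q=1$. It follows that both $F_1$ and $\sigma_+$ lie in $[\nu_1(1-2\lambda_1^q),\nu_1]$. When $\nu_1=0$, both vanish. Therefore

$$(F_1-\sigma_+)^2\le8S_1,\qquad(F_2-\sigma_-)^2\le8S_2. \tag{3.11}$$

Let $I_k$ be the derivative of $\frac12|\cdot|_k^2$ at $x$ in the direction $y$. Note that $F_1>0$ implies $N\ge\sigma_-$, and $F_2>0$ implies $P\ge\sigma_+$. Thus (3.8) and (3.10) give

$$I_1\ge\tfrac14(S_1+S_2)+h\tau(F_1-F_2-\sigma)-\kappa(F_1N+F_2P).$$

Using $\sigma_+\le2F_1$, $\sigma_-\le2F_2$ and (3.10), we also get

$$I_0\ge-2\kappa(F_1N+F_2P)-h^2|x|_0^2.$$

Since $\kappa^{q/(q-1)}=h^2$, Young's inequality gives, for every $\eta>0$,

$$\kappa F_1N=F_1H_1\kappa\lambda_1\le\eta S_1+C_\eta h^2\|x\|^2,$$

and likewise for $\kappa F_2P$. By (3.11),

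$$|h\tau(F_1-F_2-\sigma)|\le\eta(S_1+S_2)+C_\eta h^2\|x\|^2.$$

The three norms are equivalent, so a small fixed $\eta$ yields

$$\|x\|^{q-2}\langle y,j(x)\rangle=|x|_0^{q-2}I_0+|x|_1^{q-2}I_1\ge-C_0h^2\|x\|^q.$$

This proves the claim.

Since $B_h$ is Lipschitz, $I+rB_h$ is onto for small $r$, so $B_h$ is m-accretive. Also $B_h0=0$. Let $B$ act blockwise by the $B_h$, on its maximal domain in $X$. It is accretive. The block resolvents are nonexpansive and fix $0$, so together they map $X$ into $X$. Thus $B$ is m-accretive. Let $x_0=x_1$ have the component $(h,0)$ in block $h$.

*Step 3: the motion in one block.* Fix a small $h$. Let $(s_n,w_n)$ be the corresponding block of $x_n$, and let $(\hat s_n,\hat w_n)$ be that of $(I+B)^{-1}y_n$. Put

$$d=C_0h^2,\qquad g_n=\|(\hat w_n)_+\|_p,\qquad\bar w_n=w_n+\theta_n(w_n-w_{n-1}).$$

Then $(s_{n+1},w_{n+1})=(1-\alpha_n)(\hat s_n,\hat w_n)$, and

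$$(1+d-ih)\hat s_n=s_n+\theta_n(s_n-s_{n-1})-\kappa g_n,\qquad\hat w_{n,l}=\frac{\bar w_{n,l}+m\,G_l(\operatorname{Re}\hat s_n)}{1+d+m}. \tag{3.12}$$

Here $m=1$ if $\hat w_{n,l}\ge G_l(\operatorname{Re}\hat s_n)$, and $m=h^{-2}$ otherwise.

We show by induction that $s_n\ne0$ and that, with $\ell_n=\log(s_n/s_{n-1})$,

$$\|w_n\|_p\le h|s_n|,\qquad|\ell_n|\le4\alpha_n+2h\le0.05. \tag{3.13}$$

Initially $w_0=w_1=0$ and $\ell_1=0$. If (3.13) holds up to $n$, then (3.9) and (3.12) give

$$\|\hat w_n\|_p\le0.52\,h|s_n|+h^{1+3/p}(2|s_n|+\|\hat w_n\|_p).$$

Hence $g_n\le\|\hat w_n\|_p\le0.6\,h|s_n|$. Moreover,

$$\ell_{n+1}=\log(1-\alpha_n)-\log(1+d-ih)+\log\big(1+\theta_n(1-e^{-\ell_n})-\kappa g_n/s_n\big). \tag{3.14}$$

This gives $|\ell_{n+1}|\le2\alpha_n+2h\le4\alpha_{n+1}+2h$, and the induction closes.

The imaginary part of (3.14) gives $|\operatorname{Im}\ell_{n+1}-h|\le0.03|\operatorname{Im}\ell_n|+o(h)$, uniformly in $n$. Thus $\varphi_n=\arg s_n$ increases by between $0.9h$ and $1.1h$ at each step. The real part gives

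$$\operatorname{Re}\ell_{n+1}=\theta_n\operatorname{Re}\ell_n-\kappa g_n\cos\varphi_n/|s_n|+O(\alpha_n+h^2). \tag{3.15}$$

Suppose that $\cos\varphi_n\ge2(k+1)h$ for an integer $k\ge0$. Then $G(\operatorname{Re}\hat s_v)=0$ for $\max\{1,n-k\}\le v\le n$. For these $v$, the ratios $\varrho_v=\|w_v\|_p/|s_v|$ satisfy $\varrho_{v+1}\le0.6\max\{\varrho_v,\varrho_{v-1}\}$. It follows that $g_n\le C(0.6)^{k/2}h|s_n|$; if $n-k\le1$, then in fact $g_n=0$. Taking the largest such $k$, and using $g_n\le h|s_n|$ when $\cos\varphi_n<2h$, we obtain

$$g_n(\cos\varphi_n)_+\le Ch^2|s_n|\qquad\forall n.$$

By (3.15) and induction, $\operatorname{Re}\ell_n\ge-C(\alpha_n+h^2)$. Substituting this into (3.15), we get

$$\operatorname{Re}\ell_{n+1}\ge\kappa g_n(\cos\varphi_n)_-/|s_n|-C(\alpha_n+h^2). \tag{3.16}$$

*Step 4: the overshoot.* Let $n_h=\lceil h^{-2/b}\rceil$. Call $n\in[n_h,2n_h]$ *good* if $\varphi_n\in[7\pi/6,4\pi/3]$ modulo $2\pi$. Since $hn_h\to\infty$, there are at least $cn_h$ good indices. Here and below, $c$ denotes positive constants independent of $h$.

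Let $n$ be good. The weights $\alpha_v$ with $v\ge n-2$ are $O(h^2)$. By (3.13) and (3.15), $|\operatorname{Re}\ell_n|$ and $|\operatorname{Re}\ell_{n+1}|$ are at most $0.04h$. Consequently,

$$\operatorname{Re}\hat s_{n-2}<\operatorname{Re}\hat s_{n-1}<\operatorname{Re}\hat s_n,$$

with gaps of at least $h|s_n|/3$, and all three numbers lie in $[-|s_n|,-|s_n|/3]$. The intervals $[z_l,z_{l+1}]$ meeting this range have lengths between $h|s_n|/100$ and $h|s_n|/10$. So one of them is contained in $[\operatorname{Re}\hat s_{n-2},\operatorname{Re}\hat s_{n-1}]$.

Fix this $l$, and put $\Delta=M(z_{l+1}-z_l)$. At steps $n-2$, $n-1$ and $n$, the function $G_l$ takes the values $-\Delta$, $0$ and $0$. Since $-\Delta\le G_l\le0$, induction in (3.12) shows that, at all times $v$,

$$-2\Delta\le w_{v,l}\le\Delta/4,\qquad-3\Delta\le\bar w_{v,l}\le\Delta/2.$$

Using (3.12) at steps $n-2$ and $n-1$, we get $w_{n-1,l}\le-\Delta/5$ and $w_{n,l}\ge-3h^2\Delta$. Since $\theta_n\ge ch^{2a/b}$ and $2a/b<1$, it follows that $\bar w_{n,l}\ge\theta_n\Delta/6$ for small $h$. Therefore

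$$g_n\ge\hat w_{n,l}=\frac{\bar w_{n,l}}{2+d}\ge ch^{2a/b}Mh|s_n|.$$

At a good index, the first term on the right of (3.16) is thus at least $c\kappa Mh^{1+2a/b}\ge ch^{2-\epsilon}$. Also $\sum_{n\le2n_h}\alpha_n\le Cn_hh^2\log(1/h)$. Summing (3.16) and using $s_1=h$, we conclude that

$$\log|s_{2n_h+1}|\ge\log h+n_hh^2\big(ch^{-\epsilon}-C\log(1/h)\big).$$

Since $n_hh^2\ge1$, the right side tends to infinity as $h\to0$. Hence $\{x_n\}$ is unbounded. ∎

**Remark 3** The case $a=0$ covers every constant inertia in $(0,1/100]$, with one space, one operator and one starting point. So for $1<q<2$, condition (1.4) in [21] cannot be replaced by a small constant bound on $\theta_n$, even if the bound may depend on the space and the operators.

## 4. Applications

In this section $f$ is a contraction on $X$, $\liminf\delta_n>0$, and $\{\alpha_n\}$ is as in Theorem 3.2. We assume that $X$ and $\{\theta_n\}$ satisfy one of the conditions (1)–(3) of that theorem.

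### 4.1. Application to Variational Inequality Problems

Problem (1.2) was studied by Aoyama, Iiduka and Takahashi [2]. Let $Q_C$ be the sunny nonexpansive retraction of $X$ onto a closed convex set $C$.

**Theorem 4.1** Let $A$ satisfy (2.2), suppose that (1.2) has a solution, and let $0<\liminf r_n\le\limsup r_n<\bar r$. Then the sequence (1.3) with $T_r=Q_C(I-rA)$ converges strongly to a solution of (1.2).

**Proof** For $x\in C$, let $Bx=\{u:\langle u,j(v-x)\rangle\le0\ \forall v\in C\}$, and let $Bx=\emptyset$ otherwise. This operator is accretive, and its nonempty values are cones. By the characterization of sunny nonexpansive retractions (see [2]), $x=Q_Cy$ if and only if $y-x\in Bx$. Hence $B$ is m-accretive and all its resolvents equal $Q_C$. The zeros of $A+B$ are the solutions of (1.2), so Theorem 3.2 applies. ∎

### 4.2. Application to the Proximal Point Algorithm

**Theorem 4.2** Let $B$ be m-accretive with a zero, and let $0<\liminf r_n\le\limsup r_n<\infty$. Then the sequence

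$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)(I+r_nB)^{-1}y_n$$

converges strongly to a zero of $B$. For each $q\in(1,2)$, the exponent in condition (2) is optimal for this algorithm over the class of uniformly convex and $q$-uniformly smooth spaces.

**Proof** Condition (2.2) holds for $A=0$ and every $\bar r$. Apply Theorems 3.2 and 3.3. ∎
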